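# The Critical Learning Rate of Stochastic Dual Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how large the learning rate of the stochastic dual algorithm of Seguy et al. (2018) can be, for two measures supported on $n\ge4$ points each. First, for entropy regularization of strength $\varepsilon$, we give an explicit critical value $\gamma_c$ which does not depend on the cost. For a constant learning rate $\gamma<\gamma_c$, the time-averaged laws of the iterates are tight. For $\gamma>\gamma_c$, under a non-degeneracy condition on the cost, they are not, and the expected suboptimality grows exponentially. For uniform weights and batch size $p\le n$, $\gamma_c$ is of order $\varepsilon/n$. With $L^2$ regularization, tightness holds at every learning rate. Second, we prove a finite-time lower bound. On a squared Euclidean instance which one Sinkhorn update solves to accuracy $\varepsilon\log n$, the entropic algorithm started at zero needs $\Omega(n^2/\varepsilon)$ pair evaluations to reach constant accuracy, with high probability. This holds for $n^{-O(1)}\le\varepsilon\lesssim1/\log n$, every $p\le n$, and every deterministic non-increasing schedule with first step $\lesssim 1/(p\log n)$. We prove a matching upper bound.

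## 1 Introduction

**Optimal transport from sampled pairs.** A Sinkhorn iteration between two measures on $n$ points visits all $n^2$ pairs (Cuturi, 2013). A stochastic semi-dual iteration visits $n$ of them (Genevay et al., 2016). Seguy et al. (2018) run stochastic gradient ascent on the full dual of regularized optimal transport (OT), so that an iteration visits only the $p^2$ pairs of a mini-batch. The resulting plan is the input of their Monge map estimator. For discrete measures they invoke the $\mathcal O(1/\sqrt k)$ rate of Nemirovski et al. (2009). That rate presupposes a bound on the second moment of the stochastic gradients, and the entropic gradients are exponential in the iterates. How much the cheap iterations save therefore depends on how large a step the algorithm tolerates.

**The overflow problem.** Seguy et al. (2018) already report that $L^2$ regularization is numerically more stable than entropy. Ballu et al. (2020) study a closely related recursion with decreasing steps. They state a uniform second-moment bound for its gradients, and observe divergence when the steps are large compared to $\varepsilon$. Gladin et al. (2026) find experimentally that the neural version of the algorithm either overflows or stalls for small $\varepsilon$, and they change the regularizer. Fagan & Iyengar (2018) and Wei et al. (2026) treat similar exponential objectives with proximal steps. Wei et al. also show that a second-moment ratio must enter the rate of a family of such methods. To our knowledge, the location of the instability has not been determined, and neither has its price in running time.

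**Related lower bounds.** Explicit stochastic schemes are known to blow up when gradients grow superlinearly (Hutzenthaler et al., 2011; Asi & Duchi, 2019). From the first of these works we borrow the idea of exhibiting a rare event whose effect outweighs its probability. Stochastic gradient iterates are also known to develop power-law tails, which Gürbüzbalaban et al. (2021) and Hodgkinson & Mahoney (2021) explain through random linear recursions. Our mechanism is different, and its exponent has a closed form. Finally, Azarmehr et al. (2025) prove nearly quadratic query lower bounds for estimating OT costs, valid for all algorithms. Such bounds cannot exceed $n^2$. Ours concerns one algorithm and exceeds $n^2$ by a factor $1/\varepsilon$.

**Contributions.** We work with discrete measures and vector-valued dual variables, which is the setting where the dual problem is concave in the parameters.

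- We compute the critical learning rate $\gamma_c$ of the entropic algorithm, for all positive weights and all batch sizes. The algorithm is stable below $\gamma_c$. Under a non-degeneracy condition, it diverges above $\gamma_c$, and below $\gamma_c$ its stationary plan has tail exponent exactly $\gamma_c/\gamma$ (Theorem 1).
- We show that $L^2$ regularization has no such threshold (Theorem 2).
- We show that the worst-case work needed for constant accuracy, starting from zero, is $\Theta(n^2/\varepsilon)$. This holds over non-increasing schedules, for the ranges of $\varepsilon$, $p$ and first step given in the abstract (Theorems 3 and 4).

*Notations:* A *cell* is a pair $f=(i,j)$ of a source index, or row, and a target index, or column. Two cells are *disjoint* if they share neither a row nor a column. We write $|\cdot|$ for the Euclidean norm and $s_+=\max(s,0)$.

## 2 Background on the Stochastic Dual Approach

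**Regularized dual.** Let $n\ge4$, let $a,b\in\mathbb R^n$ be probability vectors with positive entries, and let $c\in\mathbb R^{n\times n}$ be a cost matrix. For $z=(u,v)$, set

$$
s_{ij}=\frac{u_i+v_j-c_{ij}}{\varepsilon},\qquad
D(z)=\sum_i a_iu_i+\sum_j b_jv_j-\varepsilon\sum_{i,j}a_ib_j\,\psi(s_{ij}).
$$

Here $\psi(s)=e^s$ for entropy regularization and $\psi(s)=s_+^2/4$ for $L^2$ regularization. The estimated plan has density $H_{ij}=\psi'(s_{ij})$ with respect to $a\otimes b$. We measure the error by the gap $G(z)=\max D-D(z)$.

**Algorithm.** An iteration draws $p$ rows from $a$ and $p$ columns from $b$, all independently. If row $i$ is drawn $N_i$ times and column $j$ is drawn $M_j$ times, the update is

$$
u_i\leftarrow u_i+\gamma N_i\sum_jM_j(1-H_{ij}),\qquad
v_j\leftarrow v_j+\gamma M_j\sum_iN_i(1-H_{ij}).\tag{1}
$$

This is Algorithm 1 of Seguy et al. (2018), with both partial gradients evaluated at the current iterate. As in that paper, gradients are summed over the batch. If they are averaged instead, all our learning rates must be multiplied by $p^2$. One iteration costs $p^2$ *pair evaluations*.

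We write $z_k$ for the iterates, with $z_0$ deterministic, and $\bar z_K=\frac1K\sum_{k<K}z_k$. We call the algorithm *stable* if the laws $\frac1K\sum_{k<K}\mathrm{Law}(z_k)$, $K\ge1$, form a tight family. This is a weak requirement, since it does not ask the iterates to approach a maximizer.

## 3 The Critical Learning Rate

### 3.1 A formula for the threshold

Consider entropy regularization with uniform weights and $p=1$. The value $s_{ij}$ changes only when one of the $2n-1$ cells in row $i$ or column $j$ is drawn. Suppose $H$ is negligible on the $2n-2$ cells other than $(i,j)$. Each draw of one of them then adds $\gamma/\varepsilon$ to $s_{ij}$. So $s_{ij}$ climbs by $t$, before $(i,j)$ itself is drawn, with probability about

$$
\Big(\frac{2n-2}{2n-1}\Big)^{\varepsilon t/\gamma}=e^{-\theta t},\qquad \theta=\frac\varepsilon\gamma\log\frac{2n-1}{2n-2}.
$$

The next draw of $(i,j)$ lowers both potentials by an amount of order $e^t$, and recovering takes order $e^t$ iterations. This suggests a transition at $\theta=1$. The following definition extends the computation to general weights and batches.

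**Definition 1.** For a cell $(i,j)$, let $\lambda_{ij}>0$ be the unique solution of $\kappa_{ij}(\lambda)=1$, where

$$
\kappa_{ij}(\lambda)=\mathbb E\big[e^{\lambda(N_i+M_j)}\,\mathbf 1\{N_iM_j=0\}\big].
$$

The *critical learning rate* is $\gamma_c=\frac\varepsilon p\min_{i,j}\lambda_{ij}$. We set $\theta=\gamma_c/\gamma$.

The solution exists because $\kappa_{ij}$ increases continuously from $\kappa_{ij}(0)<1$ to infinity.

**Proposition 1.** *For uniform weights,*

$$
\gamma_c=\frac\varepsilon p\log\Big(1+n\Big[\cosh^{1/p}\Big(p\log\frac n{n-1}\Big)-1\Big]\Big).
$$

*For every $p$ we have $\gamma_c\le\frac{\varepsilon}{2(n-1)}$. For $p\le n$ we have $\gamma_c\ge\frac{\varepsilon}{4n}$.*

In particular, for $p\le n$, larger batches change the admissible step per evaluated pair by at most a constant factor.

### 3.2 Stability and divergence

Divergence needs an assumption on the cost. If $c_{ij}=u_i+v_j$ for some $(u,v)$, that point is fixed by the entropic update for every $\gamma$. To measure how far the cost is from this additive form, let

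$$
\Gamma_m=\max\sum_{l=1}^m\big(c_{i_lj_{l+1}}-c_{i_lj_l}\big),\qquad j_{m+1}=j_1,
$$

where the maximum is over distinct rows $i_1,\dots,i_m$ and distinct columns $j_1,\dots,j_m$. Put

$$
\Delta=\Gamma_2,\qquad \Gamma=\max_{2\le m\le n}\Gamma_m,\qquad w=\frac{\gamma p^2}{\varepsilon},\qquad \Lambda=\Big(\log\frac1w\Big)_+ .
$$

**Condition (N).** *Either $\Delta\ge(2\Lambda+4)\varepsilon$, or both $w\le1/3$ and $\Gamma\ge(8\Lambda+26)\varepsilon$.*

For fixed $\theta$, the number $w$ does not depend on $\varepsilon$. Hence (N) holds for every non-additive cost once $\varepsilon$ is small.

It also holds in the large-sample regime. Fix $\varepsilon,p,\theta$, and take empirical measures of i.i.d. samples in $\mathbb R^d$, with a continuous cost that is not additive on the product of the supports. Then $w$ is of order $1/n$. Choose two source points and two target points on which additivity fails. A cycle alternating between small neighborhoods of these points shows that $\Gamma$ grows at least linearly in $n$. So (N) holds almost surely for all large $n$.

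**Theorem 1.** *Run (1) with entropy regularization and a constant learning rate $\gamma$, from any starting point.*

1. *For $0<r<\theta$, we have $\sup_k\mathbb E[\max_fH_f(z_k)^r]<\infty$. Under (N), this supremum is infinite for $r>\theta$.*
2. *If $\gamma<\gamma_c$, the algorithm is stable and has an invariant probability measure. Under (N), every invariant probability measure satisfies*
$$\mathbb P\big(\max_fH_f>t\big)=t^{-\theta+o(1)}\qquad(t\to\infty).$$
3. *If $\gamma>\gamma_c$ and (N) holds, then for every $R$,*
$$\sum_{k<K}\mathbb P\big(G(z_k)\le R\big)\le K^{\theta+o(1)}\qquad(K\to\infty).$$
*In particular the algorithm is not stable. Moreover, there is $\beta>0$ such that $\mathbb E\,G(z_k)\ge e^{\beta k}$ and $\mathbb E\,G(\bar z_k)\ge e^{\beta k}$ for all large $k$.*

Under (N), the second-moment bound required by the usual analysis thus holds for $\gamma<\gamma_c/2$ and fails for $\gamma>\gamma_c/2$.

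The main step of the proof justifies the supposition made in Section 3.1. We show that the algorithm can itself switch off all the competing cells, through a cascade of smaller overshoots whose probability is subexponential in $t$. This is why the cost disappears from the threshold.

**Theorem 2.** *Run (1) with $L^2$ regularization. For every cost, starting point and constant learning rate, the algorithm is stable, and $\sup_k\mathbb E[\max_fH_f(z_k)^r]<\infty$ for every $r>0$.*

Both theorems are proved in the Appendix. Together they give a precise form to the observation that $L^2$ regularization is the more stable of the two.

## 4 The Number of Pair Evaluations

In this section the regularizer is entropy, the weights are uniform, and $z_0=0$.

**Stable learning rates.** A bound on the step limits the speed at which the objective can increase.

**Corollary 1.** *For every cost, every batch size and every constant $\gamma\le\gamma_c$, reaching $D(z_K)\ge V>0$ requires $Kp^2\ge n(n-1)V/\varepsilon$.*

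**Decreasing learning rates.** Theorem 1 describes the long run, and its constants can be very large. One might hope to use steps above $\gamma_c$ for a while and to decrease them before anything goes wrong. The next theorem shows that in the worst case this gains at most a constant factor.

**Theorem 3.** *Fix $A\ge1$ and let $\alpha=1/(4000(A+2))$. For every sufficiently large even $n$, there are two sets of $n$ points in dimension $\mathcal O(\log n)$ whose squared Euclidean cost lies in $[0,5]$ and has the following properties whenever $n^{-A}\le\varepsilon\le\alpha/\log n$.*

1. *One Sinkhorn update of $v$ from $u=0$ gives gap at most $\varepsilon\log n$.*
2. *Let $1\le p\le n$. Run (1) with deterministic learning rates $\gamma_1\ge\gamma_2\ge\dots>0$, where $p\gamma_1\le\alpha/\log n$. If*
$$Kp^2\le\alpha\,n^2/\varepsilon,$$
*then with probability at least $1-200/\log n$, every convex combination of $z_0,\dots,z_K$ has gap at least $2/5$.*

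The conclusion covers the last iterate, the best iterate and every weighted average. The restriction on $\gamma_1$ says that one occurrence of a point in a batch raises its potential by at most $\alpha/\log n$.

The proof rests on a simple observation. With non-increasing steps, a single sampled cell with $H\ge Kp^2$ cancels all the remaining increase of the linear part of $D$. We show that any schedule fast enough to succeed samples such a cell early.

**A matching upper bound.** Slightly below the threshold, the algorithm needs neither projection nor clipping.

**Theorem 4.** *Let $0\le c_{ij}\le B$, $p=1$, and let $\gamma\le\varepsilon/(40n)$ be constant. Then*

$$
\mathbb E\,G(\bar z_K)\le\frac{5nB^2+\varepsilon^2}{\gamma K}+42\,n\gamma .
$$

Take $B=5$ and $\gamma=\varepsilon/(40n)$, a schedule allowed in Theorem 3. For $\varepsilon$ in the range of that theorem, Markov's inequality shows that $\mathcal O(n^2/\varepsilon)$ pair evaluations give gap below $2/5$ with probability at least $1/2$, for every cost in $[0,5]$. The order $n^2/\varepsilon$ is therefore sharp.

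## 5 Conclusion

We located the stability threshold of entropic stochastic dual ascent for non-degenerate costs. We also showed that, over the schedules of Theorem 3, its cheap iterations are paid for by $\Theta(n^2/\varepsilon)$ total work in the worst case. A better worst-case guarantee requires a different method, for example a different regularizer or a proximal step, as in the works cited above.

Our results do not cover the boundary case $\gamma=\gamma_c$, adaptive steps or neural potentials. They are also compatible with the favorable timings of Seguy et al. (2018), since Theorem 1 is asymptotic and Theorem 3 concerns a worst-case instance with small $\varepsilon$. It would be interesting to find the finite-time threshold for smooth low-dimensional data, where we expect it to depend on the geometry of the plan.

# Appendix

## A Proofs

We rescale by $x=u/\varepsilon$, $y=v/\varepsilon$, $\eta=\gamma/\varepsilon$, and now write $z=(x,y)$. Thus $w=\eta p^2$. Since $H\ge0$, one iteration raises each coordinate by at most $w$. For $f=(i,j)$ it satisfies

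$$
s_f(z_{k+1})-s_f(z_k)\le\eta p(N_i+M_j)-2\eta N_iM_jH_f(z_k).\tag{2}
$$

Up to an additive constant, $D/\varepsilon$ equals $\sum a_ib_j(s_{ij}-\psi(s_{ij}))$, and $s-\psi(s)\le4-|s|$ for both regularizers. Hence there are constants $\beta_0,C_0>0$ with

$$
G(z)\ge\beta_0\max_f|s_f|-C_0.\tag{3}
$$

In the two lemmas and in the proofs of Theorems 1 and 2, constants may depend on $n,a,b,c,\varepsilon,\gamma,p$.

**Proof of Proposition 1.** Let $\sigma=\log\frac n{n-1}$, so that $1/n\le\sigma\le(n(n-1))^{-1/2}$. Then

$$
\kappa_{ij}(\lambda)=2e^{-p\sigma}\Big(1+\frac{e^\lambda-1}{n}\Big)^p-e^{-2p\sigma}.
$$

The root is $\lambda=\log(1+n(Y-1))$ with $Y=\cosh^{1/p}(p\sigma)$, which is the stated formula. Bernoulli's inequality and $\log\cosh t\le t^2/2$ give

$$
\lambda\le n\log Y\le np\sigma^2/2\le p/(2(n-1)).
$$

For $p\le n$, the inequality $\log(1+t)\ge t/(1+t)$ gives $Y-1\ge\frac1p\log(1+\frac{p^2}{2n^2})\ge\frac p{3n^2}$. It then gives $\lambda\ge\log(1+\frac p{3n})\ge\frac p{4n}$. ∎

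The next two lemmas bound the probability of a large $s_f$ from above and from below, with the same exponent.

**Lemma 1.** *For either regularizer and $0<r<\theta$, there are $\varrho<1$ and $C$ such that, for every cell $f$,*

$$
\mathbb E\big[e^{rs_f(z_{k+1})}\mid z_k\big]\le\varrho\,e^{rs_f(z_k)}+C.
$$

*Proof.* Write $s=s_f(z_k)$ and split according to whether $N_iM_j=0$. By (2),

$$
\mathbb E\big[e^{r(s_f(z_{k+1})-s)}\mid z_k\big]\le\kappa_f(r\eta p)+e^{2rw-2r\eta\psi'(s)}.
$$

The first term is less than $1$, because $r\eta p<\min_f\lambda_f$. The second tends to $0$ as $s\to\infty$. So the sum is at most some $\varrho<1$ for $s\ge s_0$. For $s<s_0$, use $s_f(z_{k+1})\le s_0+2w$. ∎

**Lemma 2.** *Consider entropy regularization and assume (N). Let $f^*$ minimize $\lambda_f$. For every $R$ there is $C$ such that, for all $t\ge C$ and all starting points with $\max_f|s_f|\le R$,*

$$
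\mathbb P\big(s_{f^*}(z_k)\ge t\text{ for some }k\le Ct\big)\ge\exp(-\theta t-Ct^{2/3}).
$$

*Proof.* Adding a constant to $x$ and subtracting it from $y$ commutes with (1). We may therefore assume that the starting point is bounded in terms of $R$. All estimates below are uniform over such starting points, and $t$ is large.

A *move* at $f=(i,j)$ is an iteration whose batches are $p$ copies of $i$ and $p$ copies of $j$. It adds $w(1-e^{s_f})$ to $x_i$ and $y_j$ and changes nothing else. It has probability at least $q=(\min_ia_i\min_jb_j)^p$. Steps 0 to 2 below prescribe a sequence of $\mathcal O(\sqrt t)$ moves.

*Lifting.* Let $f=(i,j)$ and $f'=(i',j')$ be disjoint. The quantity

$$
\chi=s_f+s_{f'}-s_{ij'}-s_{i'j}=(c_{ij'}+c_{i'j}-c_{ij}-c_{i'j'})/\varepsilon
$$

does not depend on $z$, and $|\chi|\le\Delta/\varepsilon$. To *lift $f$ to level $\ell$ using $f'$*, repeat the following as long as $s_f<\ell$ and one of the cells $(i,j')$, $(i',j)$ has $s<-1$: make a move at such a cell.

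Each of these moves lowers no coordinate and adds the same amount, between $w/2$ and $w$, to $s_f$ and $s_{f'}$. So $\delta=s_f-s_{f'}$ is unchanged, and the number of moves is at most $1+2(\ell-s_f)_+/w$. If the lift stops with $s_f<\ell$, then $s_f+s_{f'}\ge\chi-2$. Hence at the end

$$
s_f\ge\min\{\ell,\ (\delta+\chi-2)/2\}.\tag{4}
$$

*Step 0: starting the cascade.* We claim that $\mathcal O(1)$ moves lead to a bounded state with disjoint cells $f,f'$ such that

$$
2w\big(e^{(\delta+\chi-2)/2}-1\big)\ge2\delta+1\qquad\text{for all }\delta\ge|s_f-s_{f'}|.\tag{5}
$$

Suppose first that $\Delta\ge(2\Lambda+4)\varepsilon$. Choose $f,f'$ with $\chi=\Delta/\varepsilon$ and make no move. The number $E=e^{(\chi-2)/2}$ satisfies $E\ge2$ and $wE\ge2$. For all $\delta\ge0$, the left side of (5) is at least $2w(E-1)+wE\delta\ge2+2\delta$.

Otherwise, (N) gives $w\le1/3$ and $\Gamma\ge(8\Lambda+26)\varepsilon$, and $|\chi|<2\Lambda+4$ for all disjoint cells. Take a cycle attaining $\Gamma$. Let $P$ consist of its cells $(i_l,j_l)$ and $(i_l,j_{l+1})$, except $f=(i_1,j_1)$. These cells form a path in the bipartite graph of rows and columns, so some $z^\circ$ has $s=0$ on $P$.

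First, move at cells of $P$ with $s>1$ as long as there are any. No coordinate increases, and $\sum_Ps_+$ drops by a fixed amount each time. This takes $\mathcal O(1)$ moves, each of bounded size.

Next, let $\tau=1/(2n)$. If some cell of $P$ has $s>\tau$, move there. If none does but some cell has $s<-\tau$, move there. Repeat until $|s|\le\tau$ on $P$. The bound $s\le1$ on $P$ is preserved, since $\tau+2w<1$. A move at a cell with value $s\le1$ adds $-\omega s$ to its two coordinates, where $\omega=w(e^s-1)/s\in(0,2/3)$. As in the relaxation method (Agmon, 1954), this decreases $|z-z^\circ|^2$ by

$$
2\omega(1-\omega)s^2\ge\tfrac23\,w\,|s|\,|e^s-1|,
$$

which is bounded below for $|s|>\tau$. The procedure therefore stops after $\mathcal O(1)$ moves, in a bounded state.

The alternating sum of $s$ around the cycle equals $\Gamma/\varepsilon$. With $f'=(i_2,j_2)$, we get $s_f-s_{f'}\ge\Gamma/\varepsilon-1\ge8\Lambda+25$. For $\delta\ge8\Lambda+25$,

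$$
2we^{(\delta+\chi-2)/2}\ge2e^{\delta/2-2\Lambda-3}\ge2e^{\delta/4+3}\ge2\delta+2.
$$

Since $2w\le1$, this proves (5).

*Step 1: one very negative cell.* Let $\ell=\frac13\log t$ and perform the following rounds. Name the two cells of Step 0 so that $\delta=s_f-s_{f'}\ge0$. Lift $f$ to level $\ell$ using $f'$, then make one move at $f$. Stop if this move was made with $s_f\ge\ell$.

In any round that does not stop, (4) and (5) show that the move at $f$ lowers $s_f$ by at least $2\delta+1$. It leaves $s_{f'}$ unchanged, so the next round has $\delta$ larger by at least $1$. By (4), such a round also has $\delta\le2\ell+2-\chi$. There are thus $\mathcal O(\log t)$ rounds.

Neither $s_f$ nor $s_{f'}$ ever exceeds $\ell+w$, so each round lowers the coordinates by $\mathcal O(t^{1/3})$. The total lowering is $\mathcal O(t^{1/3}\log t)$, and this also bounds the length of each lift. Step 1 therefore uses $\mathcal O(\sqrt t)$ moves and changes each coordinate by $\mathcal O(\sqrt t)$. It touches only two rows and two columns. It ends with a cell $f_0\in\{f,f'\}$ satisfying $s_{f_0}\le-wt^{1/3}$.

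*Step 2: switching off the competitors of $f^*$.* Since $n\ge4$, there is a cell $f_1$ disjoint from $f$, $f'$ and $f^*$. Complete it to pairwise disjoint cells $f_1,\dots,f_{n-1}$ covering all rows and columns except those of $f^*$. Now let $\ell=2\log t$.

Lift $f_1$ to level $\ell$ using $f_0$. Here $s_{f_1}=\mathcal O(1)$ initially and $\delta\ge wt^{1/3}-\mathcal O(1)$, so the level is reached by (4). A move at $f_1$ then lowers both of its coordinates by at least $w(t^2-1)$.

For $l=2,\dots,n-1$ in turn, lift $f_l$ to level $\ell$ using $f_1$, then move at $f_l$. Before its turn, the coordinates of $f_l$ have been lowered only in Steps 0 and 1, so $s_{f_l}\ge-\mathcal O(\sqrt t)$. Each lift thus takes $\mathcal O(\sqrt t)$ moves, and $s_{f_1}\le-wt^2$ throughout. By (4) each lift reaches its level, and the move at $f_l$ lowers both of its coordinates by at least $w(t^2-1)$.

In total we have made $\mathcal O(\sqrt t)$ moves, an event of probability at least $e^{-\mathcal O(\sqrt t)}$. The two coordinates of $f^*$ are now $\mathcal O(\sqrt t)$ in absolute value. All other coordinates are at most $-wt^2/2$.

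*Step 3: the climb.* We use Cramér's exponential tilting. Write $f^*=(i,j)$ and $\xi=\eta p(N_i+M_j)$. Since $\theta\eta p=\lambda_{f^*}$, the formula

$$
d\mathbb Q=e^{\theta\xi}\,\mathbf 1\{N_iM_j=0\}\,d\mathbb P
$$

defines a probability law for the batches of one iteration. Under $\mathbb Q$, the variable $\xi$ is bounded and has mean $\bar\xi>0$.

Consider the next $J=\lceil(t+2t^{2/3})/\bar\xi\rceil$ iterations. Let $\mathcal E$ be the event that $N_iM_j=0$ in all of them and that the sum of their values of $\xi$ lies in $[t+t^{2/3},\,t+3t^{2/3}]$. Chebyshev's inequality gives $\mathbb Q^{\otimes J}(\mathcal E)\ge1/2$. Hence

$$
\mathbb P(\mathcal E)\ge\tfrac12e^{-\theta(t+3t^{2/3})}.
$$

During these iterations, all cells of row $i$ and column $j$ other than $f^*$ have $s\le-wt^2/2+\mathcal O(t)$. On $\mathcal E$, the value $s_{f^*}$ therefore increases by the sum of the $\xi$, up to $o(1)$. It ends above $t+t^{2/3}-\mathcal O(\sqrt t)\ge t$. Multiplying the two probabilities proves the lemma. ∎

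**Proof of Theorem 1.**

*Part 1.* Iterating Lemma 1 gives the bound for $r<\theta$. Under (N), Lemma 2 gives for each large $t$ a time $k$ with $\mathbb P(s_{f^*}(z_k)\ge t)\ge e^{-\theta t-o(t)}$. So the moments of order $r>\theta$ are unbounded.

*Part 2.* We use a drift argument (see Meyn & Tweedie, 2009). The update preserves $\sum_ix_i-\sum_jy_j$. On the corresponding hyperplane, the affine map $z\mapsto(s_f)_f$ is injective. By (3), this hyperplane contains a maximizer $z^*$, and on it $G(z)/\varepsilon\ge(\beta_1|z-z^*|-C_1)_+$ for some constants $\beta_1,C_1>0$.

Let $\zeta_k=z_k-z^*$ and $d_k=z_{k+1}-z_k$. The conditional mean of $d_k$ is $w$ times the gradient of the concave function $D/\varepsilon$. Hence

$$
\mathbb E[\langle\zeta_k,d_k\rangle\mid z_k]\le-w(\beta_1|\zeta_k|-C_1)_+ .
$$

Choose $1<r<\min(2,\theta)$. The gradient of $|\cdot|^r$ is $(r-1)$-Hölder, so

$$
|\zeta_k+d_k|^r\le|\zeta_k|^r+r|\zeta_k|^{r-2}\langle\zeta_k,d_k\rangle+C_r|d_k|^r,
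$$

where the middle term is zero if $\zeta_k=0$. By Part 1, $\sup_k\mathbb E|d_k|^r<\infty$. It follows that, for some $\beta_2,C_2>0$,

$$
\mathbb E|\zeta_{k+1}|^r\le\mathbb E|\zeta_k|^r-\beta_2\,\mathbb E|\zeta_k|^{r-1}+C_2 .
$$

Summing gives $\sup_K\frac1K\sum_{k<K}\mathbb E|\zeta_k|^{r-1}<\infty$, which proves stability. The chain is Feller, so by the Krylov–Bogolyubov theorem any limit point of the time-averaged laws is invariant.

Let $\Pi$ be an invariant probability measure, and let $r<\theta$. By Lemma 1, from every starting point, $\limsup_k\mathbb E\,e^{rs_f(z_k)}\le C/(1-\varrho)$. Invariance and dominated convergence, applied to truncations of $e^{rs_f}$, give $\int e^{rs_f}d\Pi\le C/(1-\varrho)$. Markov's inequality gives the upper tail bound.

For the lower tail bound, choose $R$ with $\Pi(\max_f|s_f|\le R)\ge1/2$. Lemma 2, invariance and a union bound over times give

$$
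(Ct+1)\,\Pi(s_{f^*}\ge t)\ge\tfrac12e^{-\theta t-Ct^{2/3}}.
$$

Since $H=e^s$, the claim follows.

*Part 3.* By (3), $G\le R$ implies $\max_f|s_f|\le R'$ for some $R'$. Let $t=\log(2K)$ with $K$ large. A move at $f^*$ made with $s_{f^*}\ge t$ leaves

$$
s_{f^*}\le t-2w(e^t-1)<-R'-2wK.
$$

After such a move, $G>R$ for the next $K$ iterations.

Consider any visit to $\{G\le R\}$. By Lemma 2, with conditional probability at least

$$
q_K=q\,e^{-\theta t-Ct^{2/3}}=K^{-\theta-o(1)},
$$

such a move occurs within $Ct+1$ iterations. Apply the strong Markov property at successive visits spaced more than $Ct+1$ apart. The expected number of visits before time $K$ is at most $(Ct+2)/q_K=K^{\theta+o(1)}$. Since $\theta<1$ and $G$ is bounded on compact sets, the algorithm is not stable.

Finally, apply Lemma 2 at $z_0$ with $t=k/(4C)$, and follow it by a move at $f^*$. With probability at least $e^{-\theta t-o(t)}$, we have $s_{f^*}\le-we^t+2wk$ at all times in $[k/2,k]$. At all earlier times, $s_{f^*}\le\mathcal O(k)$. For large $k$, both $s_{f^*}(z_k)$ and $s_{f^*}(\bar z_k)$ are then at most $-we^t/4$. By (3), both expected gaps are at least $e^{(1-\theta)t-o(t)}$. ∎

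**Proof of Theorem 2.** Lemma 1 with any $0<r<\theta$ bounds an exponential moment of each $s_f(z_k)$, uniformly in $k$. Since $H=s_+/2$, all moments of $H$ are uniformly bounded, and so is $\mathbb E|d_k|^2$. The drift argument in Part 2 above applies with exponent $2$. ∎

**Proof of Corollary 1.** Let $S=\frac1n\sum_iu_i+\frac1n\sum_jv_j$, so that $D\le S$. An iteration with learning rate $\gamma$ changes $S$ by

$$
\frac{2\gamma}n\sum_{i,j}N_iM_j(1-H_{ij})\le\frac{2\gamma p^2}n.\tag{6}
$$

By Proposition 1, $D(z_K)\le\varepsilon Kp^2/(n(n-1))$. ∎

**Proof of Theorem 3.**

*The instance.* By a volume argument, in dimension $\mathcal O(\log n)$ there are unit vectors $\xi_1,\dots,\xi_n$ at mutual distances at least $1$. Let $h_j=0$ for $j\le n/2$ and $h_j=1$ otherwise. Take source points $(\xi_i,0)$ and target points $(\xi_j,h_j)$. Then

$$
c_{ij}=|\xi_i-\xi_j|^2+h_j\in[0,5].
$$

In particular $c_{ij}\ge1$ for $i\ne j$, and $c_{ii}=0$ for $i\le n/2$.

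The Sinkhorn update $v_j=-\varepsilon\log\big(\frac1n\sum_ie^{-c_{ij}/\varepsilon}\big)$ satisfies $v_j\ge h_j$, so it gives $D\ge\frac12-\varepsilon$. Dropping the off-diagonal exponentials gives, for every $z$,

$$
D\le\frac1n\sum_i\Big(h_i+\varepsilon\big(s_{ii}-e^{s_{ii}}/n\big)\Big)\le\tfrac12+\varepsilon(\log n-1).
$$

This proves Part 1. Since $D\le S$ and $S$ is linear, Part 2 follows if $S(z_k)\le1/25$ for all $k\le K$ with the stated probability.

*A successful schedule starts with large steps.* Put

$$
L=1/\varepsilon,\qquad \rho_k=p\gamma_k/\varepsilon,\qquad \tau_k=\frac pn\sum_{l\le k}\rho_l,\qquad t=(A+2)\log n .
$$

The assumptions give

$$
\rho_1\le\frac{\alpha L}{\log n},\qquad 2t+\rho_1\le\frac L{800},\qquad e^t\ge Kp^2 .
$$

By (6), $S(z_k)\le2\tau_k/L$. If $\tau_K\le L/50$ we are done.

Otherwise, let $T\le K$ be the first time with $\tau_T\ge L/100$. Then $\tau_T\le3L/200$, so $\tau_K-\tau_T\ge L/200$. Monotonicity gives $Kp\rho_T/n\ge L/200$. Since $Kp^2\le\alpha n^2L$, we obtain

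$$
\rho_k\ge\frac{p}{200\,\alpha n}\qquad\text{for all }k\le T.\tag{7}
$$

*Concentration.* Let $N_i^k,M_j^k$ be the counts at iteration $k$, and define

$$
X_i=\sum_{k\le T}\rho_kN_i^k,\qquad Y_j=\sum_{k\le T}\rho_kM_j^k,\qquad \tilde X_i=\sum_{k\le T}\rho_k\mathbf 1\{N_i^k\ge1\}.
$$

Each is a sum of independent variables with values in $[0,\rho_1]$. The first two have mean $\tau_T\le L/50$. The third has mean at least $\tau_T/2\ge L/200$, because $p\le n$.

By Chernoff's bounds, each of the events $X_i>L/25$, $Y_j>L/25$ and $\tilde X_i<L/400$ has probability at most $e^{-L/(1600\rho_1)}\le n^{-2}$. With probability at least $1-3/n$, none of them occurs. In that case, up to time $T$, every off-diagonal cell has $s\le2L/25-L$, and hence $H\le1/2$.

*Fatal cells.* Condition on the row draws, assuming $\tilde X_i\ge L/400$ for all $i$. Fix $i\le n/2$ and list the iterations up to $T$ in which row $i$ is drawn. Let $m_i$ be the least number of initial entries of this list whose $\rho_k$ sum to at least $2t$. Let $m_i'$ be the number of remaining entries, and let $\rho$ be the value of $\rho_k$ at the $m_i$-th entry.

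By monotonicity,

$$
(m_i-1)\rho\le2t,\qquad m_i'\rho\ge L/400-2t-\rho_1\ge L/800 .
$$

It follows that $m_i'\ge\log n$ and $m_i'\ge m_i-1$, hence $m_i'\ge m_i/2$. By (7), for large $n$,

$$
pm_i/n\le1+400\alpha t\le\tfrac14\log n .
$$

Call $(i,j)$ *fatal* if column $j$ is absent from the first $m_i$ listed iterations and present in one of the remaining $m_i'$. This has conditional probability

$$
\big(1-\tfrac1n\big)^{pm_i}\Big(1-\big(1-\tfrac1n\big)^{pm_i'}\Big)\ge\tfrac12\,e^{-2pm_i/n}\min\{1,pm_i'/n\}\ge\frac{\log n}{15\,n}.
$$

For the last inequality, use $m_i'\ge\log n$ when $pm_i\le n$. When $pm_i>n$, the middle expression is at least $n^{-1/2}/4$.

Let $F$ be the set of fatal cells, so that $\mathbb E|F|\ge(n\log n)/30$. Within a row, the events of being fatal have non-positive covariances, because $1-2/n\le(1-1/n)^2$. The number of fatal cells in a row therefore has variance at most its mean. By Cauchy–Schwarz, $\operatorname{Var}|F|\le n\,\mathbb E|F|$. Chebyshev's inequality gives $|F|\ge(n\log n)/60$ with probability at least $1-120/\log n$.

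The law of the column draws is invariant under relabeling. So the number of fatal diagonal cells has the same law as $Z=\#\{i:(i,\sigma(i))\in F\}$, where $\sigma$ is an independent uniform permutation. Given $F$,

$$
\mathbb EZ=\frac{|F|}n,\qquad \mathbb E[Z(Z-1)]\le\frac{|F|^2}{n(n-1)} .
$$

Hence $\mathbb P(Z=0\mid F)\le n/|F|+1/(n-1)$. Adding the failure probabilities, with probability at least $1-200/\log n$ the concentration bounds hold and some cell $(i,i)$ with $i\le n/2$ is fatal.

*Conclusion.* On this event, let $k\le T$ be the first iteration in which row $i$ and column $i$ are drawn together. Before it, $x_i$ and $y_i$ have been updated only through off-diagonal cells, where $H\le1/2$. So $y_i\ge0$, and each iteration $l<k$ containing row $i$ added at least $\rho_l/2$ to $x_i$. Since $(i,i)$ is fatal, $x_i\ge t$. As $c_{ii}=0$, this gives $H_{ii}(z_{k-1})\ge e^t\ge Kp^2$.

By (6) and monotonicity of the learning rates, every $l\in[k,K]$ satisfies

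$$
S(z_l)\le S(z_{k-1})+\frac{2\gamma_k}n\big(Kp^2-H_{ii}(z_{k-1})\big)\le S(z_{k-1}).
$$

For $l<k$ we have $S(z_l)\le2\tau_T/L\le3/100$. Thus $S\le1/25$ along the whole run. ∎

**Proof of Theorem 4.** Let $g=G/\varepsilon$, $\bar H=n^{-2}\sum_fH_f$ and $Q=n^{-2}\sum_fH_f^2$. A subscript $k$ denotes evaluation at $z_k$. For a maximizer $z^*$, concavity and $(1-H)^2\le1+H^2$ give

$$
\mathbb E|z_{k+1}-z^*|^2\le\mathbb E|z_k-z^*|^2-2\eta\,\mathbb Eg_k+2\eta^2(1+\mathbb EQ_k).\tag{8}
$$

We bound $Q$ in terms of $g$. Fix a cell with current value $H$. Drawing another cell of its row or column multiplies $H^2$ by at most $e^{2\eta}$. Drawing the cell itself multiplies $H^2$ by $e^{4\eta(1-H)}$. Since $n\eta\le1/40$, the expected increase of $H^2$ is at most

$$
\frac{H^2}{n^2}\Big[(2n-2)(e^{2\eta}-1)+(e^{4\eta}-1)-(1-e^{-4\eta H})\Big]\le\frac{H^2}{n^2}\Big[5n\eta-(1-e^{-4\eta H})\Big].
$$

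For $H\ge5n$ we have $1-e^{-4\eta H}\ge10n\eta$. For every $H$, the expected increase is therefore at most $\frac{5\eta}n(10nH-H^2)$. Averaging over cells, summing over time and using $Q_0\le1$ gives

$$
\sum_{k<K}\mathbb EQ_k\le\frac n{5\eta}+10n\sum_{k<K}\mathbb E\bar H_k .
$$

Let $\pi^*=H^*/n^2$ be the optimal plan and $\phi(t)=t-1-\log t$. The marginal constraints on $\pi^*$ give $g=\sum_f\pi_f^*\,\phi(H_f/H_f^*)$. By Jensen's inequality, $g\ge\phi(\bar H)\ge\bar H/2-1$. Summing (8) now yields

$$
(2\eta-40n\eta^2)\sum_{k<K}\mathbb Eg_k\le|z^*|^2+\tfrac25n\eta+42n\eta^2K .
$$

The coefficient on the left is at least $\eta$, and $\frac25n\eta\le1$.

It remains to bound $z^*$. The Sinkhorn equations show that $u^*$ and $v^*$ each have oscillation at most $B$. By duality, the sum of their means is $\min_\pi\{\langle c,\pi\rangle+\varepsilon\,\mathrm{KL}(\pi\,|\,a\otimes b)\}$, which lies in $[0,B]$. Choosing the two means equal gives $|(u^*,v^*)|^2\le5nB^2$. Divide the last display by $\eta K$, multiply by $\varepsilon$, and use the convexity of $G$. ∎
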